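# Network Resource Allocation via Stochastic Dual Descent: Long-Run Averages Can Fail to Exist or to Be Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant step-size stochastic dual subgradient descent (SDSD), which includes MaxWeight and drift-plus-penalty scheduling, keeps time-averaged allocations nearly feasible and nearly optimal. This paper asks whether those averages converge, and how fast. The standard assumptions imply neither convergence nor any rate.

A strictly feasible six-queue switch is constructed, with i.i.d. arrivals and finitely many rate vectors with entries in $\mathbb Q(\sqrt2)$. Started from empty queues with a specified first decision, MaxWeight meets no further tie and keeps every backlog at most two. Yet the average rate and backlog of one user almost surely have no limit. In the same model with eight queues, the limit is uncomputable even when it exists. With seven queues and rational rates, finding it is PSPACE-hard. For one fixed problem with nine constraints, the settling time is bounded by no computable function of the inverse step size.

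For SDSD projected onto a box, additive noise with a density in all $K$ coordinates restores convergence, but a density in $K-1$ coordinates does not. Finally, a Gaussian dither in the projected update, with step size $\epsilon$, gives every bounded instance a unique limit and an $O(1/\epsilon^2)$ settling time.

**Index Terms.** Stochastic subgradient, constant step size, MaxWeight, time averages, undecidability.

## I. Introduction

Resource allocation in a random network is judged by long-run averages, such as the rate given to a user or the backlog of its queue. The usual online method keeps one price per constraint, maximizes the Lagrangian in each slot, and updates the prices with a constant step size $\epsilon$. It is known as SDSD [1], ergodic stochastic optimization [2], or drift-plus-penalty [3]. Without a utility it is MaxWeight scheduling [4].

Bedi and Rajawat [1] studied the almost sure convergence rate of SDSD, and in particular how $\epsilon$ governs the forgetting of the initial condition. Their bounds concern the optimality gap. They leave open whether the allocations themselves settle, although long-run performance is commonly written as a limit. Neely [5] pointed out the difficulty: the prices live in an uncountable state space, where the hypotheses of Markov chain ergodic theory are hard to check.

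This paper shows that such hypotheses cannot be dispensed with. All the examples below satisfy every assumption of [1].

1. The averages can fail to converge in a finite switch with random arrivals at every queue (Theorem 1).
2. When the average backlog does converge, its limit can be uncomputable, or PSPACE-hard to find if the rates are rational (Theorem 2).
3. On a single instance, the limit is an uncomputable function of $\epsilon$, and the settling time has no computable bound (Theorem 3).

As a second contribution, the paper identifies what restores convergence. Theorem 4 shows that a full-dimensional noise density suffices and that one noiseless coordinate is enough to lose convergence. Theorem 5 gives a modified update that converges with an explicit rate.

The examples are designed, and no claim is made about typical networks. They do not contradict the known bounds on the optimality gap. They show that those bounds do not extend to the allocations.

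Sec. II formulates the problem and Sec. III recalls the algorithm. Sec. IV contains the main results, Sec. V treats continuous noise, and Sec. VI concludes.

For a sequence $z_t$, write $\bar z_T=\frac1T\sum_{t<T}z_t$. The $k$-th entry of $z_t$ is $z_{t,k}$. The all-ones vector is $\mathbf 1$, the $k$-th unit vector is $\mathbf e_k$, and $[\cdot]_+$ is the entrywise positive part.

### A. Related work

Near-optimality of averaged allocations is established in [1]–[3], [5], [6]. Concentration of the prices near the optimal multiplier after a transient is shown in [7], [8]. Neither property implies that the averages have limits.

The closest negative results are those of Gamarnik [9] and Gamarnik and Katz [10]. They prove undecidability for constrained random walks and buffer-priority networks by simulating counter machines, and that strategy is borrowed here. Their counters are unbounded queues, and the transition or priority rule is part of the construction. Here the rule is MaxWeight, the number of queues is fixed, and every queue is bounded.

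Online gradient descent can perform polynomial-space computations on a suitable sequence of training examples [11], and Frank–Wolfe iterates may fail to converge [12]. Divergence of time averages through ever longer phases goes back to Bowen's example; see [13].

Theorem 4(a) is an application of Doeblin's theory [14]. Theorem 5 uses reflection coupling [15] and parallels mixing bounds for the projected Langevin algorithm [16], [17].

## II. Problem Formulation

### A. Motivation: scheduling in a switch

Consider $K$ queues with arrivals $a_t=\mathbf 1+\xi_t$, where the $\xi_t$ are i.i.d. and uniform on $\{0,1\}^K$. Each queue therefore receives one or two packets per slot. MaxWeight selects a rate vector from a finite set $\mathcal R\subset\mathbb R_+^K$:

$$p_t\in\arg\max_{p\in\mathcal R}\langle Q_t,p\rangle,\qquad Q_{t+1}=[Q_t+a_t-p_t]_+ . \tag{1}$$

A *switch* is such a set $\mathcal R$ that contains $3\cdot\mathbf 1$, together with a designated *start vector* in $\mathcal R$. The first condition places the load strictly inside the capacity region.

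A switch is always run from $Q_0=0$. All vectors tie in that state, and the start vector is used in slot $0$.

It is convenient to work with the *net vector* $n=p-\mathbf 1$. Then (1) maximizes $\langle Q_t,n\rangle$, and $Q_{t+1}=[Q_t-n_t+\xi_t]_+$.

### B. Stochastic resource allocation

The general problem of [1] is

$$\mathsf P=\max f_0(x)\quad\text{s.t.}\quad u(x)+\mathbb E\,v(\varphi,p_\varphi)\ge0,\quad x\in\mathcal X,\quad p_\varphi\in\Pi_\varphi . \tag{2}$$

Here $f_0$ and the $K$ entries of $u$ are concave, $\mathcal X$ is compact and convex, and each $\Pi_\varphi$ is compact. The states $\varphi_t$ are i.i.d. Write $s_t(x,p)=u(x)+v(\varphi_t,p)$.

A switch is the case $f_0=0$, $u=0$, $\Pi_\varphi=\mathcal R$ and $v(\varphi_t,p)=p-a_t$. Its state $\varphi_t$ may be taken uniform on $[0,1]^K$, with $\xi_t$ obtained by rounding.

## III. Solution via Dual Descent

### A. The stochastic dual subgradient algorithm

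SDSD performs the updates

$$(x_t,p_t)\in\arg\max_{x,p}\ f_0(x)+\langle\lambda_t,s_t(x,p)\rangle,\qquad \lambda_{t+1}=\mathcal P_{\mathcal L}(\lambda_t-\epsilon s_t), \tag{3}$$

where $s_t=s_t(x_t,p_t)$ and $\mathcal P_{\mathcal L}$ projects onto $\mathcal L=[0,\lambda_{\max}]^K$. Ties are resolved by a fixed measurable rule. Throughout, $\lambda_{\max}\ge1+12\epsilon$, and $\lambda_{\max}=\infty$ is allowed unless stated otherwise.

Let $g(\lambda)$ be the expected value of the maximum in (3) at price $\lambda$. Let $\lambda^\star$ minimize $g$ over $\lambda\ge0$, and put $\mathsf D=g(\lambda^\star)\ge\mathsf P$.

For a switch, $Q_t=\lambda_t/\epsilon$ obeys (1) as long as the upper truncation is inactive. Its decisions then do not depend on $\epsilon$.

### B. Basic assumptions

The assumptions of [1] are as follows.

- **A1.** The state $\varphi_t$ has a non-atomic law.
- **A2.** Problem (2) is strictly feasible.
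- **A3.** $\|s_t(\cdot,\cdot)\|\le G$ for a constant $G$.
- **A4.** Let $e_t(\lambda)$ be the value of $s_t$ at price $\lambda$ minus its mean. This error is continuously differentiable in $\lambda$, with bounded gradient.

The utility $f_0$ is also taken to be bounded. Every switch satisfies A1–A4. In particular, its error $\mathbb Ea_t-a_t$ does not depend on $\lambda$, as in the device-to-device example of [1].

### C. Known results

Without truncation, almost surely [2], [5],

$$\liminf_T\bar s_T\ge0,\qquad \liminf_T f_0(\bar x_T)\ge\mathsf P-\epsilon G^2/2. \tag{4}$$

These statements are often written with ordinary limits, for instance in [1, Sec. III-C]. The next section shows that neither limit need exist.

## IV. Nonconvergence and Uncomputability Results

### A. Time averages need not converge

**Theorem 1.** *There is a switch with $K=6$ and rates in $\mathbb Q(\sqrt2)$ for which the following hold for every $\epsilon>0$.*

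1. *$Q_t\in[0,2]^6$ for all $t$, and the maximizer in (1) is unique for all $t\ge1$.*
2. *Almost surely, neither $\bar p_{T,1}$ nor $\bar Q_{T,1}$ converges. Their expectations do not converge either.*
3. *Add a variable $x\in[0,1]$ with $f_0(x)=-x^2/2$ and $u(x)=x\mathbf e_1$. If $\epsilon\le1/2$, then almost surely $f_0(\bar x_T)$ does not converge.*

Since the decisions of a switch do not depend on $\epsilon$, a smaller step size does not reduce the oscillation in part 2.

The proof uses two lemmas. The first shows that MaxWeight can execute a program while cancelling the arrival noise exactly. The second supplies a program whose phases grow geometrically.

A *program* has registers $y\in\mathbb R^m$ and finitely many instructions. Each instruction has a *mode* in $\{0,1\}$ and finitely many *moves* $(h,d,j')$, where $h\in\mathbb R$, $d\in\mathbb R^m$, and $j'$ is an instruction. One step selects the move with the largest value of $h+\langle d,y\rangle$, replaces $y$ by $y-d$, and passes to $j'$. A run is *regular* if its registers are bounded and the best move is always unique.

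An instruction with a single move adds a constant to $y$. It is *idle* if that constant is zero. The test "$\langle w,y\rangle>b$" is performed by the two moves $(-b,w,\cdot)$ and $(0,0,\cdot)$, the first being followed by an instruction that adds $w$ back. Hence any flowchart of constant increments and linear tests is a program. Its run is regular if the registers stay bounded and no test holds with equality.

**Lemma 1.** *Consider a program with $m$ registers, data in $\mathbb Q$ or $\mathbb Q(\sqrt2)$, and a regular run with a given bound on the registers. One can construct a switch with $K=m+4$ and rates in the same field such that $Q_t\in[0,2]^K$, no tie occurs after slot $0$, and almost surely*

$$\bar Q_{T,1}=\frac{11+F_T}{20}+o(1),\qquad \bar p_{T,1}=r_0+r_1F_T+o(1). \tag{5}$$

*Here $F_T$ is the fraction of the first $\lfloor T/4\rfloor$ steps of the run that have mode $1$, and $r_0$ and $r_1>0$ are rational. For fixed $m$ the construction takes polynomial time.*

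*Proof.* **Normalization.** Let the rational $Y$ bound all $|y_k|$ and $|d_k|$, and put $\rho=1/(10Y)$. Replace $y$, $d$ and $h$ by

$$\rho(y+Y\mathbf 1),\qquad \rho d,\qquad \rho^2(h-Y\langle d,\mathbf 1\rangle).$$

This multiplies every $h+\langle d,y\rangle$ by $\rho^2$, so the same moves are selected. It may thus be assumed that $y_k\in[0,1/5]$ and $|d_k|\le1/10$.

Precede each instruction $j$ by three new idle instructions $j^1,j^2,j^3$. Call queues 1 and 2 *bank A*, and queues 3 and 4 *bank B*. The remaining $m$ queues hold the registers. Assign $j^1,j^3$ to bank A and $j^2,j$ to bank B, so that consecutive instructions belong to opposite banks.

Give all instructions $i$ distinct rational codes $\kappa_i\in(1/2,3/4)$, chosen so that

$$\kappa_{j^1}+\kappa_{j^3}=\tfrac65+\tfrac15\,\mathrm{mode}(j). \tag{6}$$

For $\beta\in\{0,1\}^2$, put $\tau(i,\beta)=(\kappa_i+\beta_1)/(1+\beta_2)$. The four choices of $\beta$ place $\tau$ in the disjoint intervals $(\frac14,\frac38)$, $(\frac12,\frac34)$, $(\frac34,\frac78)$ and $(\frac32,\frac74)$. So the numbers $\tau(i,\beta)$ are all distinct. Let $\Delta>0$ be their smallest gap.

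**The rate set.** Let $M$ be a large integer. For each instruction $i$, each of its moves $(h,d,i')$, each $\beta\in\{0,1\}^2$ and each $\gamma\in\{0,1\}^m$, include the following net vector, where $\tau=\tau(i,\beta)$:

$$\begin{aligned}
&\Big(2M\tau,\ \ M(5-\tau^2)+\frac{h-\langle d,\gamma\rangle-\frac12\langle\mathbf 1,\gamma\rangle}{1+\beta_2}\Big)&&\text{on the bank of } i,\\
&-(\kappa_{i'},1)&&\text{on the other bank},\\
&d+\gamma&&\text{on the register queues}.
\end{aligned} \tag{7}$$

Include also the net vector $2\cdot\mathbf 1$. If the run starts at $(j_0,y_0)$, the net start vector is $-(\kappa_{j_0^1},1)$ on bank A, $(2,2)$ on bank B, and $-y_0$ on the register queues. For large $M$ every net entry is at least $-1$, so all rates are nonnegative.

**One slot.** Say that $Q$ *encodes* $(i^*,y)$ if, for some binary vectors $\beta^*$ and $\gamma^*$,

- the bank of $i^*$ holds $(\kappa_{i^*},1)+\beta^*$,
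- the other bank is empty, and
- the register queues hold $y+\gamma^*$.

After slot $0$, the state encodes $(j_0^1,y_0)$.

Suppose that $Q$ encodes $(i^*,y)$, and let $\tau^*=\tau(i^*,\beta^*)$. The occupied bank holds $(1+\beta_2^*)(\tau^*,1)$. A vector (7) whose instruction belongs to that bank therefore has weight

$$\langle Q,n\rangle=M(1+\beta_2^*)\big(5+\tau^{*2}-(\tau-\tau^*)^2\big)+O(1).$$

Every other vector has weight $O(1)$, because its entries involving $M$, if any, multiply empty queues. The $O(1)$ terms have an explicit bound that is independent of $M$. Once $M\Delta^2$ is large enough, the maximizer must have $(i,\beta)=(i^*,\beta^*)$.

Among those vectors, the weight is a common constant plus

$$h+\langle d,y\rangle+\langle d,\gamma^*-\gamma\rangle+\langle\gamma,\ y+\gamma^*-\tfrac12\mathbf 1\rangle .$$

Changing $\gamma_k$ away from $\gamma_k^*$ changes this by $-\frac12\pm(y_k-d_k)$, which is negative. Hence $\gamma=\gamma^*$, and the move is the unique maximizer of $h+\langle d,y\rangle$.

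For large $M$, both queues of the occupied bank get net service at least $3$, so they are emptied. The other bank becomes $(\kappa_{i'},1)$ plus the new noise. The register queues become $y-d$ plus the new noise. The next state therefore encodes $(i',y-d)$. By induction, the switch follows the run for every arrival sequence, without ties and with all backlogs at most $2$.

**Averages.** Bank A is occupied in the odd slots. If its code is $\kappa$, then

$$Q_{t,1}=\kappa+\beta_1,\qquad p_{t,1}=1+2M\,\frac{\kappa+\beta_1}{1+\beta_2}.$$

The noise $\beta$ is drawn after $\kappa$ is determined. The conditional means of these quantities are thus $\kappa+\frac12$ and $1+\frac{3M}{2}(\kappa+\frac12)$. In the preceding even slot, queue 1 is empty and its rate is $1-\kappa$.

By (6), the average code on bank A is $\bar\kappa=\frac35+\frac1{10}F_T+o(1)$. The strong law for bounded martingale differences gives

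$$\bar Q_{T,1}=\tfrac12\big(\bar\kappa+\tfrac12\big)+o(1),\qquad \bar p_{T,1}=1+\tfrac{3M}4\big(\bar\kappa+\tfrac12\big)-\tfrac12\bar\kappa+o(1),$$

which is (5). For fixed $m$, the number of vectors and the bit lengths of the codes and of $M$ are polynomial in the size of the input. ∎

For the second lemma, let $\alpha=\sqrt2-1$. To *rotate* a register is to add $\alpha$, and then subtract $1$ if the result exceeds $1$.

The *record program* starts from $y_1=2/5$ and $y_2=1/5$. In odd phases it rotates $y_1$ until $y_1<y_2$. In even phases it rotates $y_2$ until $y_2<y_1$.

Put $w_0=2/5$ and $w_1=1/5$, and let $w_{k+1}$ be the value reached in phase $k$. Let $N_k$ be the number of rotations in that phase, and let $S_k=N_1+\dots+N_k$.

**Lemma 2.** *The run of the record program is regular, and for every $k\ge1$,*

$$k\le S_k\le\frac{18}{w_k},\qquad N_{k+1}\ge\frac1{4w_k}\ge\frac{S_k}{72}. \tag{8}$$

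*Proof.* The registers remain in the cosets $\frac25+\mathbb Z+\alpha\mathbb Z$ and $\frac15+\mathbb Z+\alpha\mathbb Z$. These are disjoint and contain no integer, so no test holds with equality.

Two standard facts about $\alpha$ are needed. First, let $b$ be the integer nearest to $N\sqrt2$. Then $|2N^2-b^2|\ge1$ and $N\sqrt2+b\le4N$, so

$$\operatorname{dist}(N\alpha,\mathbb Z)\ge\frac1{4N}\qquad(N\ge1). \tag{9}$$

Second, for $0<w<1$, fewer than $9/w$ consecutive points of an orbit can avoid the arc $(0,w)$. To see this, note that the continued-fraction denominators $1,2,5,12,\dots$ of $\alpha$ grow by factors of at most $3$. One of them, $q$, thus lies in $(3/w,9/w]$, and $|\alpha-b/q|<q^{-2}$ for some $b$ coprime to $q$. Any $q$ consecutive orbit points are then within $1/q$ of the $q$ points of a grid with spacing $1/q$. Since $w>3/q$, one of them lies in the arc.

The second fact shows that each phase ends. Moreover, all earlier positions of the register rotated in phase $k$, including those from its previous phases, exceed $w_k$. Hence $N_k+N_{k-2}+\dots\le9/w_k$. Adding the same bound for phase $k-1$ gives $S_k\le18/w_k$.

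Phase $k+1$ moves a register from $w_k$ to $w_{k+2}\in(0,w_k)$. So $\operatorname{dist}(N_{k+1}\alpha,\mathbb Z)<w_k$, and (9) completes the proof. ∎

*Proof of Theorem 1.* Pad the record program with idle instructions, so that every rotation with its comparison takes the same number of steps. Give even phases mode $1$ and odd phases mode $0$. Lemma 1 with $m=2$ yields a six-queue switch that satisfies part 1.

Let $F^{(k)}$ be the fraction of mode-1 steps at the end of phase $k$. By (8), $N_{k+1}/S_{k+1}\ge1/73$. For odd $k$ it follows that

$$F^{(k+1)}-F^{(k)}\ge\frac{1-F^{(k)}}{73},\qquad F^{(k+1)}-F^{(k+2)}\ge\frac{F^{(k+1)}}{73}\ge\frac{F^{(k)}}{73}.$$

The two differences sum to at least $1/73$, so the deterministic sequence $F_T$ does not converge. Part 2 follows from (5), with bounded convergence for the expectations.

In part 3 the maximization separates and gives $x_t=\epsilon Q_{t,1}$. This extra service is nonzero only when bank A is occupied, and queue 1 is then emptied anyway. So the queues evolve as before, and $f_0(\bar x_T)=-\epsilon^2\bar Q_{T,1}^2/2$ does not converge. ∎

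### B. Limits and settling times need not be computable

One might hope that a limit, when it exists, can be estimated by analysis or by a long enough simulation. The next result rules this out.

**Theorem 2.** *Consider switches for which it is promised that $Q_t\in[0,2]^K$, that no tie occurs after slot $0$, and that $\bar Q_{T,1}$ converges almost surely to one of the constants $11/20$ and $12/20$. Deciding which constant is the limit is*

- *(a) undecidable for $K=8$ and rates in $\mathbb Q(\sqrt2)$;*
- *(b) PSPACE-hard for $K=7$ and rational rates.*

The proof uses *counter machines*. These are finite flowcharts that can increment a nonnegative integer counter, test it for zero, and decrement it if it is nonzero. Three classical facts are needed [18], [19].

- Halting from zero counters is undecidable for two-counter machines.
- There is a fixed two-counter machine $U$ for which halting from $(n,0)$ is undecidable in $n$.
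- A Turing machine using space $b$ on a given input is simulated by a three-counter machine of polynomial size, with counters at most $2^{O(b)}$. Two counters encode the halves of the tape, and the third is scratch space.

*Proof.* (a) The task is to store unbounded counters in bounded registers without creating ties. Use the registers $y_1,y_2$ of the record program, and one more register for each of the two counters. The value $n$ is stored as

$$\theta=\tfrac12+n\alpha \pmod 1 .$$

An increment is a rotation, and a decrement is an inverse rotation. Before every increment, run 72 further phases of the record program.

After $\ell\ge1$ increments, (8) gives $y_2<w_{72\ell}\le1/(4\ell)$. Every counter is then at most $\ell$. If its value $n$ is nonzero, (9) gives $|\theta-\frac12|\ge1/(4\ell)$. Consequently, at all times,

$$n=0\iff -y_2<\theta-\tfrac12<y_2 .$$

This is a pair of linear tests. Neither holds with equality, because $\theta-\frac12\in\mathbb Z+\alpha\mathbb Z$ while $y_2\in\frac15+\mathbb Z+\alpha\mathbb Z$. The wrap-around tests have no equalities either, since $\theta\pm\alpha$ is never an integer.

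Give all these instructions mode $0$, and replace halting by an idle loop of mode $1$. The run is regular. If the machine halts then $F_T\to1$, and otherwise $F_T=0$ for all $T$. Apply Lemma 1 with $m=4$.

(b) Store the three bounded counters directly in three registers, and test for zero by comparing with $1/2$. Replace acceptance by an idle loop of mode $1$ and rejection by one of mode $0$. The register bound $2^{O(b)}$ has polynomial bit length, so Lemma 1 with $m=3$ is a polynomial-time reduction. ∎

In the bounds of [1], the initial condition is forgotten over epochs of $1/\epsilon$ slots. The next theorem shows that no such time scale exists for the allocations, even when the network is fixed.

**Theorem 3.** *There is an instance of (2) with $K=9$, satisfying A1–A4, in which $f_0$ and $u$ are affine and $\mathcal X$ is a polytope over $\mathbb Q(\sqrt2)$, with the following properties. Run SDSD from $\lambda_0=0$, with a designated maximizer in slot $0$.*

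1. *For every $\epsilon>0$ with $2/\epsilon\notin\mathbb Z$, no later tie occurs. The average rate $\bar p_{T,1}$ of user 1 converges almost surely to a constant $r(\epsilon)\in\{r_0,r_0+r_1\}$, where $r_0$ and $r_1>0$ are fixed rationals.*
2. *The function $r$ is not computable on the rational step sizes of part 1.*
3. *Let $T(\epsilon)$ be the first time after which $\mathbb E\bar p_{T,1}$ stays within $r_1/3$ of $r(\epsilon)$. No computable function of $\lceil1/\epsilon\rceil$ bounds $T(\epsilon)$.*

*Proof.* Consider a machine that alternates an increment of counter 1 with a *timer test*, until the test exits, and then runs $U$. Translate it as in Theorem 2(a) and Lemma 1. After normalization, let the timer test have two moves with $d=0$: *continue*, with $h=0$, and *exit*, with $h=3/2$.

Add a ninth queue without noise. Each vector built from the exit move gives this queue net service $1$ and has utility $-1$. All other vectors give it net service $0$ and have utility $0$. Add also a variable $z\in[-1,1]$, which has utility $z$ and contributes net service $-z$ to queue 9.

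Let $\mathcal X$ be the convex hull of these choices, and let $v$ consist of the arrival noise alone. The error is independent of $\lambda$. The net vector $2\cdot\mathbf 1$ on the first eight queues, with $z=-1$, is strictly feasible. So A1–A4 hold.

After division by $\epsilon$, the objective in (3) is the weight from Lemma 1 plus

$$\big(Q_{t,9}-1/\epsilon\big)\big(\mathbb 1\{\text{exit}\}-z\big).$$

Hence $z=1$ when $Q_{t,9}<1/\epsilon$, and $z=-1$ otherwise. The backlog $Q_{t,9}$ is an integer and is always below $1/\epsilon+1$. Up to the exit, it equals $t$ until it first exceeds $1/\epsilon$, and then stays within distance $1$ of $1/\epsilon$.

An exit vector therefore gains at most $1$ in weight. Since every instruction has a move that is not an exit, the argument of Lemma 1 still selects the correct instruction when $M$ is large.

At a timer test in slot $t$, exit is chosen exactly when $Q_{t,9}>1/\epsilon-3/2$. This is equivalent to $t>1/\epsilon-3/2$. The condition $2/\epsilon\notin\mathbb Z$ excludes all ties. So $U$ is started on some input $n(\epsilon)$, and (5) gives part 1. The limit is $r_0+r_1$ exactly when $U$ halts on that input.

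Let $t_n$ be the slot of the $n$-th timer test when no exit has occurred. It is a computable multiple of $4$. The step size $\epsilon_n=1/(t_n+\frac14)$ has $n(\epsilon_n)=n$, which proves part 2.

Finally, $\mathbb E\bar p_{T,1}$ can be computed exactly for any $T$ and rational $\epsilon$. A computable bound on $T(\epsilon)$ would therefore determine $r(\epsilon_n)$, contradicting the choice of $U$. ∎

## V. Continuous Noise and a Convergent Variant

### A. How much noise is needed

The arrivals in Sec. IV have full-rank covariance but are discrete, so the scheduler can identify and cancel them. Noise with a full-dimensional density restores convergence, but a single noiseless queue can destroy it again.

**Theorem 4.**

*(a) Assume A3 and $\lambda_{\max}<\infty$. Suppose that $e_t$ does not depend on $\lambda$ and that its law is not singular with respect to Lebesgue measure on $\mathbb R^K$. Then, from every $\lambda_0$, the time average of every bounded measurable function of $(\lambda_t,\varphi_t)$ converges almost surely.*

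*(b) There are an instance with $K=8$ satisfying A1–A4 and a tie rule with the following properties. The error does not depend on $\lambda$, and seven of its coordinates have a joint density. For every $\epsilon>0$ and every $\lambda_0\in\mathcal L$, the set of limit points of the average rate of one user is almost surely $[17/3,6]$. In particular, the price process has no stationary distribution.*

*Proof.* (a) The pre-projection iterates $Z_{t+1}=\lambda_t-\epsilon s_t$ form a Markov chain on a bounded set. Each transition law is a translate of the law of $-\epsilon e_t$. That law dominates a measure of some mass $2\delta>0$ whose density is at most some constant $b$.

Every set of Lebesgue measure at most $\delta/b$ is therefore entered with probability at most $1-\delta$, from every state. This is Doeblin's condition. Under it, time averages of bounded measurable functions converge almost surely from every initial state [14, Ch. V, §§5–6]. The dependence on $\varphi_t$ adds only bounded martingale differences.

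(b) The construction, which uses no irrational constants, is given in Appendix A. ∎

### B. Dithered dual descent

Part (a) suggests adding the missing noise on purpose. Replace the price update in (3) by

$$\lambda_{t+1}=\mathcal P_{\mathcal L}\big(\lambda_t-\epsilon s_t+8\epsilon G\zeta_t\big), \tag{10}$$

where the $\zeta_t$ are independent standard Gaussian vectors.

**Theorem 5.** *Assume A3 and $\lambda_{\max}<\infty$, and put $t_\epsilon=\max\{1,K\lambda_{\max}^2/(\epsilon G)^2\}$. Under (10), let $H_t=H(\lambda_t,\varphi_t)$ with $H$ measurable and $|H|\le1$. There is a constant $H_\infty$, independent of $\lambda_0$, such that*

$$\bar H_T\to H_\infty\ \text{ a.s.},\qquad \mathbb E(\bar H_T-H_\infty)^2\le C\,t_\epsilon/T,$$

*where $C$ is an absolute constant.*

*If also A2 holds and $\lambda_{\max}\ge\|\lambda^\star\|_\infty+1$, the limiting averages $f_\infty$ of $f_0(x_t)$ and $s_\infty$ of $s_t$ satisfy*

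$$f_\infty\ge\mathsf P-\epsilon',\qquad s_\infty\ge-\epsilon'\mathbf 1,\qquad\text{where }\epsilon'=\tfrac12(1+64K)\,\epsilon G^2 .$$

Compared with (4), the dither costs a factor of order $K$ in the gap bound and an $O(\epsilon)$ constraint violation. Assumptions A1 and A4 are not needed.

*Proof.* Appendix B couples any two runs so that they meet in expected time at most $500t_\epsilon$. They therefore meet within $b=\lceil1000t_\epsilon\rceil$ slots with probability at least $1/2$.

It follows that there is a unique stationary law. From any start, the total variation distance to it after $k$ slots is at most $2^{-\lfloor k/b\rfloor}$. Summing the resulting correlation bounds gives the mean-square estimate. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along the squares, and boundedness extends it to all $T$.

For any fixed $\mu\in\mathcal L$, nonexpansiveness of the projection gives

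$$\mathbb E\|\lambda_{t+1}-\mu\|^2\le\mathbb E\|\lambda_t-\mu\|^2-2\epsilon\,\mathbb E\langle s_t,\lambda_t-\mu\rangle+2\epsilon\epsilon'.$$

Also $\mathbb E[f_0(x_t)+\langle\lambda_t,s_t\rangle]=\mathbb Eg(\lambda_t)\ge\mathsf D$. Averaging over $t$ yields

$$f_\infty+\langle\mu,s_\infty\rangle\ge\mathsf D-\epsilon'.$$

The choice $\mu=0$ proves the utility bound. Since $f_\infty+\langle\lambda^\star,s_\infty\rangle\le g(\lambda^\star)=\mathsf D$, the choice $\mu=\lambda^\star+\mathbf e_k$ proves that $s_{\infty,k}\ge-\epsilon'$. ∎

## VI. Conclusions

Strict feasibility, bounded subgradients, a non-atomic state and a smooth error control the optimality gap of SDSD. They do not make its average allocations converge. Even when an average converges, they provide no way to compute its limit or to bound its settling time. A general convergence theory for allocations therefore needs a further hypothesis, such as full-dimensional noise, or a modification such as (10).

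Two questions remain open: the smallest number of queues for which Theorem 1 holds, and whether the averages converge for almost every finite rate set.

## Appendix A: Proof of Theorem 4(b)

**The instance.** There are six instructions $L_a,T_a,W_a$, where $a\in\{0,1\}$ is the mode. Each instruction $j$ has a *control queue* with backlog $c_j$. Two further queues have backlogs $w$ and $y$.

Take $f_0=0$ and $u=0$, and use net vectors as in Sec. II-A. The noise $\xi_t$ is now zero on queue $y$, and independent and uniform on $[0,1]$ on the other seven queues.

A net vector of instruction $j$ with successor $j'$ equals $10-z^2$ on $c_j$, $-1$ on $c_{j'}$, and $5$ on the other control queues. Here $z=0$, except for a flip, where $z$ is chosen freely in $[0,1]$. The entries $(d_w,d_y)$ on the last two queues are as follows.

| Instruction | Action | $(d_w,d_y)$ | Successor |
|---|---|---|---|
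| $L_a$ | pass | $(0,0)$ | $T_a$ |
| $L_a$ | reset | $(0,-1)$ | $T_a$ |
| $T_a$ | hold | $(12,-1)$ | $W_a$ |
| $T_a$ | flip | $(11,z)$ | $L_{1-a}$ |
| $W_a$ | restore | $(11,1)$ | $L_a$ |

One more net vector, the *drain*, equals $5$ on every control queue and $(13,2)$ on the last two. It is strictly feasible. Ties are resolved in favor of a reset whenever one is a maximizer, and otherwise by any fixed rule depending only on the price.

The weight of an instruction's vector minus that of the drain is its *advantage*:

$$(5-z^2)c_j-6c_{j'}-(13-d_w)w-(2-d_y)y. \tag{11}$$

**Every initial state leads to the program.** If an instruction's vector is chosen, its advantage is nonnegative, so $c_{j'}\le c_j$. While $\max_jc_j>4$, some control queue other than the successor thus loses at least $4$. The successor gains at most $2$, and no other control queue gains. Eventually $\max_j c_j\le4$. One slot later, at most one control queue is nonempty, and its backlog is at most $6$.

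In such a state, the vectors of an instruction with an empty control queue have advantage at most $-w-y$. So, unless $Q=0$, the choice is the drain or a vector of the occupied instruction. After two more slots, and forever after, either all $c_j$ vanish or exactly one is nonzero and lies in $[1,2]$.

If the drain is used from then on, it empties the control queues and is repeated until $Q=0$. A reset then leads to an instruction $T_a$ with $y=1$ and $w\le1$.

From any state at $T_a$ with $y,w\le1$, the drain is never used again. Indeed, hold has advantage at least $1$. Restore has advantage at least $3$, because there $w=0$ and $y\le2$. Pass has advantage at least $3$, because there $w=0$ and $y\le1$. These bounds on $w$ and $y$ are preserved by the program.

Thus the drain is used only finitely often. Afterwards, (11) gives $w,y\le10$. Truncation at $\lambda_{\max}/\epsilon\ge12$ can only lower backlogs during the transient, and is inactive afterwards.

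**The program.** Instructions $T_a$ and $W_a$ empty queue $w$, and $L_a$ refills it. Each subsequent $T_a$ therefore sees a fresh uniform $w$ and an independent control backlog $c\in[1,2]$. At $L_a$, a reset is chosen exactly when $y=0$. So $y>0$ at $T_a$.

There, the weight of a flip minus that of a hold is $zy-cz^2+y-w$. It is maximized at $z=\min\{y/(2c),1\}$. Hence a flip has conditional probability between $\min\{y,1\}$ and $2y$. A flip replaces $y$ by $y-z\in[y/2,\,9y/10]$, whereas a hold followed by a restore leaves $y$ unchanged.

Almost surely, then, there are infinitely many flips and $y$ decreases to zero. The flips occupy a vanishing fraction of the slots, since their conditional probability tends to zero.

**Divergence.** Condition on the first visit to an instruction $L_a$ with $c\in[1,2]$, the other control queues empty, $w=0$ and $0<y\le1/4$. Divide later time into phases separated by flips. Let phase $k$ start at time $\tau_k$, with $y=y_k$ and history $\mathcal F_k$.

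Given $\mathcal F_k$, the number $N_k$ of visits to $T_a$ in the phase is geometric, with parameter in $[y_k,2y_k]$. Also $N_k\le\tau_{k+1}-\tau_k\le3N_k$. For $Z_k=y_k\tau_k$ this gives

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le\tfrac9{10}(Z_k+3).$$

The means of $Z_k$ are therefore bounded. By Fatou's lemma, $Z_k$ almost surely has a finite lower limit along even $k$, and also along odd $k$.

For every integer $\ell$,

$$\mathbb P(N_k>\ell\tau_k\mid\mathcal F_k)\ge(1-2y_k)^{\ell\tau_k}\ge e^{-4\ell Z_k}.$$

These probabilities have an infinite sum along each parity. By Lévy's conditional Borel–Cantelli lemma, $N_k>\ell\tau_k$ occurs infinitely often in each mode. The fraction $F_T$ of slots spent in mode $1$ thus has lower limit $0$ and upper limit $1$. Its increments tend to zero, so its limit points fill $[0,1]$.

Apart from slots adjacent to flips, the control queue of $L_1$ receives rate $6$ in mode $0$, and rates $11,6,0$ cyclically in mode $1$. Its average rate is therefore $6-F_T/3+o(1)$, with limit set $[17/3,6]$.

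A stationary distribution would contradict this, by Birkhoff's ergodic theorem. ∎

## Appendix B: Coupling Time under (10)

Drive two runs with the same states $\varphi_t$, and measure their distance $\rho$ in units of $16\epsilon G$. Then

$$\rho\le D:=\max\{1,\sqrt K\lambda_{\max}/(16\epsilon G)\}.$$

Runs that have met are kept together, so suppose that $\rho>0$.

Adding the two optimality inequalities in (3) gives $\langle s-s',\lambda-\lambda'\rangle\ge0$. By A3, the distance after the subgradient step is at most $r=\sqrt{\rho^2+1/64}$.

Represent each Gaussian vector as a Brownian motion at time $1$, and let the two motions be mirror images until the runs meet. Their distance is then a standard Brownian motion absorbed at zero. Projection cannot increase it. The next distance is therefore stochastically dominated by $B$, the value at time $1$ of such a motion started from $r$. Note that $\mathbb EB=r$.

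Put $\psi(\rho)=\sqrt\rho+4\cdot\mathbb 1\{\rho>0\}$, and consider two cases.

*Case $\rho\ge1$.* Here $\sqrt r-\sqrt\rho\le\rho^{-3/2}/256$ and $r\le1.01\rho$. The event $B\le r-1$ has probability above $0.15$, so

$$\sqrt r-\mathbb E\sqrt B=\frac{\mathbb E(\sqrt B-\sqrt r)^2}{2\sqrt r}\ge\frac{0.15}{8r^{3/2}} .$$

Consequently $\mathbb E\psi(B)\le\psi(\rho)-0.01\rho^{-3/2}$.

*Case $0<\rho<1$.* Here $r<1.01$, and absorption has probability above $0.3$. So $\mathbb E\psi(B)\le1.01+2.8\le\psi(\rho)-0.19$.

Until the runs meet, $\psi$ thus falls in expectation by at least $0.01D^{-3/2}$ per slot. Since $\psi\le5\sqrt D$, the expected meeting time is at most $500D^2\le500t_\epsilon$. ∎

## References

[1] A. S. Bedi and K. Rajawat, "Network resource allocation via stochastic subgradient descent: Convergence rate," arXiv:1702.08054, 2017.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

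[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[5] M. J. Neely, "Queue stability and probability 1 convergence via Lyapunov optimization," arXiv:1008.3519, 2010.

[6] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

[7] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[8] S. Supittayapornpong and M. J. Neely, "Time-average stochastic optimization with non-convex decision set and its convergence," arXiv:1412.4509, 2014.

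[9] D. Gamarnik, "On the undecidability of computing stationary distributions and large deviation rates for constrained random walks," *Math. Oper. Res.*, vol. 32, no. 2, 2007.

[10] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, no. 5, 2009.

[11] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Proc. COLT*, 2019.

[12] J. Bolte, C. W. Combettes, and E. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge," *Math. Oper. Res.*, 2024.

[13] F. Takens, "Heteroclinic attractors: Time averages and moduli of topological conjugacy," *Bol. Soc. Brasil. Mat.*, vol. 25, 1994.

[14] J. L. Doob, *Stochastic Processes*. Wiley, 1953.

[15] A. Eberle, "Reflection couplings and contraction rates for diffusions," *Probab. Theory Relat. Fields*, vol. 166, 2016.

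[16] J. M. Altschuler and K. Talwar, "Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling," in *Proc. COLT*, 2023.

[17] M. Bravo, J. P. Flores-Mella, and C. Guzmán, "Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity," arXiv preprint, 2025.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] P. C. Fischer, A. R. Meyer, and A. L. Rosenberg, "Counter machines and counter languages," *Math. Systems Theory*, vol. 2, 1968.
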